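\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathcal R}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathsf M}
\newcommand{\NB}{\mathsf N}
\newcommand{\Crit}{\mathsf C}
\newcommand{\Loc}{\mathsf L}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\unf}[1]{^{\langle #1\rangle}}

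\title{Convergence of Proximal Tensor Train ALS\\ with TensorSketch of Constant Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketched alternating least squares (ALS) for tensor trains is usually analyzed one subproblem at a time, which leads to sketch sizes far above those used in practice. We analyze the whole iteration of proximal ALS, with an independent TensorSketch of $m$ rows for each core update. If the proximal parameter in sweep $t$ is proportional to $t^a$ with $2/3<a<1$, the iterates converge almost surely for every tensor, every initial guess and every $m\ge1$. For generic tensors the limit has the full prescribed rank, and if also $m\ge3$, it is a strict local minimizer of the unsketched problem. No rank safeguard or added noise is needed, because the sketching error itself drives the iterates away from rank-deficient points and saddle points. For a large fixed proximal parameter $\sigma$, $m\ge3$ and a generic tensor that the format does not represent exactly, the long-run mean distance to the local minimizers has exact order $\sigma^{-1/2}$. The constants depend on the tensor, the ranks and $m$.
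\end{abstract}

\section{Introduction}
The tensor train (TT) format \cite{O11} stores a tensor of order $d$ as a chain of $d$ small cores. A standard way to fit it to data is the alternating least squares method (TT-ALS) \cite{HRS12a}, in which every core update is a very tall least squares problem. Chen, Jiang, Yu and Qi \cite{CJYQ23} compress these problems by TensorSketch \cite{P13,ANW14} and add a proximal term with parameter $\sigma$. They call the method TT-TS.

Their guarantee concerns a single subproblem. For TT-ranks equal to $r$ it asks for at least $8r^4(2+3^{d-1})$ rows, whatever the value of $\sigma$. In their first experiment this exceeds $10^6$, while the subproblems have $10^5$ rows and a sketch with 150 rows works well. They also observe that the proximal term improves the accuracy, and they close by asking for a better estimate of the sketch size. Sharper variance bounds cannot remove the exponential dependence on $d$ \cite[Appendix A.3]{AKK20}. We therefore ask how many rows are needed for the \emph{iteration} to solve the approximation problem, even if no single subproblem is solved accurately.

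The main obstacle is that the tensors of bounded TT-rank form a singular set. Near a rank-deficient tensor, the orthogonalized cores are discontinuous functions of the iterate. The published theory for unsketched TT-ALS excludes this situation. Rohwedder and Uschmajew \cite{RU13} prove local convergence near nondegenerate minimizers of full rank. Espig, Hackbusch and Khachatryan \cite{EHK15} show that accumulation points are critical under a constant rank assumption, and Uschmajew \cite{U15} proves convergence in the rank-one case. On sets of bounded rank, first-order methods can indeed converge to rank-deficient points that are not stationary \cite{LKB23}. For the CP format, approximate or subsequential stationarity of sketched and sampled proximal methods is proved in \cite{AGY20,FIW20}.

General results on stochastic optimization do not settle the question. A sketched proximal step is a stochastic proximal point step \cite{AD19}. For stochastic gradient methods, convergence to a point follows from the \L ojasiewicz inequality \cite{T15,DK21}, and saddle points are avoided if the noise excites the unstable directions \cite{P90,BD96,HKKM23}. These results need smooth dynamics. Generic convergence to local minimizers of nonsmooth problems is known for Clarke regular problems \cite{DDJ21} and for unconstrained problems \cite{S21}, with sufficiently rich noise. The TT set is not Clarke regular, and without regularity bounded noise may fail \cite{L26}. Moreover, the noise of TensorSketch takes finitely many values, and its covariance can be singular.

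\subsection{Our Contributions}
We study TT-TS with two changes. The hash maps are drawn anew for each core, not once per sweep, and the proximal parameter $\sigma_t$ may depend on the sweep $t$. The cost bound for a core update in \cite{CJYQ23} is unaffected. The following results hold for all admissible TT-ranks and all initial cores, including the zero cores used in \cite{CJYQ23}.
\begin{itemize}
\item Let $\sigma_t=\sigma_1t^a$ with $2/3<a<1$. For every tensor and every sketch size $m\ge1$, the iterates converge almost surely to a single tensor (Theorem \ref{thm:conv}).
\item With the same parameters and for all tensors outside a set of lower dimension, the limit almost surely has full TT-rank. If also $m\ge3$, it is almost surely a strict local minimizer of the unsketched objective, and the distance to it is $O(\sqrt{\log t/\sigma_t})$ (Theorem \ref{thm:min}).
\item For every tensor and a large constant $\sigma$, an explicit stationarity bound has an error floor that depends on $m$ and $\sigma$ only through $m\sigma$ (Corollary \ref{cor:explicit}). For $m\ge3$ and generic tensors outside the TT set, the long-run mean distance to the local minimizers is $\Theta(\sigma^{-1/2})$ (Theorem \ref{thm:fixed}).
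\end{itemize}

The central step is the escape from rank-deficient critical points. We show that near such a point a sweep with small ALS corrections must stay within $O(1/\sigma)$ of the tensors of lower rank. The sketching noise has size $1/\sigma$ and pushes the iterates out of this layer. The geometric input, that generic data avoid limits of normal spaces, is familiar from stratified Morse theory \cite{GM88}. It is related to the sharply repulsive points of \cite{S21} and to the location theorem of \cite{HY25}. Our summation argument follows the idea of \cite{T15,DK21}, and our treatment of saddle points follows that of \cite{P90,BD96}, with the excitation proved instead of assumed.

\subsection{Notations}
Tensors are calligraphic and lie in $\RR^{n_1\times\cdots\times n_d}$ unless they are cores. We assume $d\ge2$ and put $N=n_1\cdots n_d$ and $[n]=\{1,\dots,n\}$. The Frobenius norm and inner product are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$, and $\|\cdot\|_2$ is the spectral norm. The matrix $\X_{(k)}$ has the mode-$k$ fibers of $\X$ as columns. The unfolding $\X\unf k$ has rows indexed by the first $k$ modes. Kronecker factors are ordered consistently with these matrices. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on the data tensor, the ranks and $m$, and may change from line to line.

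Section \ref{sec:back} collects facts on the TT format and TensorSketch. Section \ref{sec:conv} proves convergence for all tensors. Section \ref{sec:escape} analyzes one sweep near a critical point, and Section \ref{sec:acc} derives the results for generic tensors. Section \ref{sec:concl} concludes.

\section{Backgrounds}\label{sec:back}
\subsection{Tensor Train Decomposition}
Fix positive integers $\mathbf r=(r_1,\dots,r_{d-1})$ and $r_0=r_d=1$ that are \emph{admissible}, that is, $r_{k-1}\le n_kr_k$ and $r_k\le r_{k-1}n_k$ for $k\in[d]$. Cores $\G_k\in\RR^{r_{k-1}\times n_k\times r_k}$ define the tensor $[\![\G_1,\dots,\G_d]\!]$ with entries $\G_1(i_1)\cdots\G_d(i_d)$. The TT-rank of $\X$ is the vector of ranks of $\X\unf1,\dots,\X\unf{d-1}$. Given $\A$, the problem is to minimize
\[
f(\X)=\tfrac12\|\X-\A\|^2
\]
over the tensors of TT-rank at most $\mathbf r$.

For $\rho\le\mathbf r$, let $\M_\rho$ be the set of tensors of TT-rank exactly $\rho$, so that $\M_0=\{0\}$. Let $U_k(\X)$ and $V_k(\X)$ be the column and row spaces of $\X\unf k$, with $U_0=V_d=\RR$. Let $P_k^\X$ be the orthogonal projector onto $U_{k-1}(\X)\otimes\RR^{n_k}\otimes V_k(\X)$. Its range consists of the tensors obtained by changing the $k$th core in a minimal representation of $\X$.

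Each nonempty $\M_\rho$ is a smooth embedded manifold. Its tangent space $T_\X$ is the sum of the ranges of $P_1^\X,\dots,P_d^\X$, and it is also an orthogonal sum of $d$ subspaces, one in each range \cite{HRS12b,UV13,LOV15}. Hence the projector $P^\X$ onto $T_\X$ satisfies
\begin{equation}\label{eq:tangent}
\|P^\X\Y\|^2\le\sum_{k=1}^d\|P_k^\X\Y\|^2 .
\end{equation}
We also use the TT-SVD bound \cite{O11}: for any $\X$ and $\rho$ there is $\Y$ of TT-rank at most $\rho$ with
\begin{equation}\label{eq:ttsvd}
\|\X-\Y\|^2\le\sum_{k<d}\sum_{i>\rho_k}s_i(\X\unf k)^2,
\end{equation}
where $s_i$ is the $i$th largest singular value.

\begin{definition}
A tensor $\X$ of TT-rank at most $\mathbf r$ is \emph{critical} if $P^\X(\A-\X)=0$. The set of critical points is $\Crit$; it contains $0$. A critical point in $\M_{\mathbf r}$ is a \emph{saddle point} if the Hessian of $f$ on $\M_{\mathbf r}$ has a negative eigenvalue there. The set of critical points in $\M_{\mathbf r}$ with positive definite Hessian is $\Loc$.
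\end{definition}

Ranks do not drop under small perturbations. So every point of $\Loc$ is a strict local minimizer of $f$ among all tensors of TT-rank at most $\mathbf r$.

\subsection{TensorSketch}
\begin{definition}[TensorSketch \cite{P13,ANW14}]
For $l\in[q]$, let $h_l:[n_l]\to\mathbb Z_m$ be 3-wise independent and $v_l:[n_l]\to\{\pm1\}$ be 4-wise independent, with uniform values and all $2q$ maps independent. The column $(i_1,\dots,i_q)$ of $S\in\RR^{m\times n_1\cdots n_q}$ has the single nonzero entry $\prod_lv_l(i_l)$, in row $\sum_lh_l(i_l)$.
\end{definition}

We use $q=d-1$ and write $\Theta=S^\top S$. For fixed matrices $Y$ and $Z$,
\begin{equation}\label{eq:moments}
\E\Theta=I,\qquad\|\Theta\|_2\le N,\qquad
\E\|Y^\top(\Theta-I)Z\|^2\le\frac{2+3^q}{m}\|Y\|^2\|Z\|^2 .
\end{equation}
The first two statements are immediate, and the third is shown in the proof of \cite[Lemma 2]{ANW14}. Two distinct columns share a row with probability $1/m$. So, if $\mathbf v$ is the Kronecker product of the sign vectors,
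\begin{equation}\label{eq:signs}
\E[\Theta\mid v_1,\dots,v_q]=(1-1/m)I+\mathbf v\mathbf v^\top/m .
\end{equation}
The next lemma is the only reason for the condition $m\ge3$.

\begin{lemma}\label{lem:span}
Let $m\ge3$ and let $Y$ be symmetric. Suppose that $\ip{\Theta}{QYQ^\top}=0$ almost surely whenever $Q$ is a Kronecker product of orthogonal matrices $Q_l$ close enough to the identity. Then $Y=0$.
\end{lemma}
\begin{proof}
With $\omega=e^{2\pi\mathrm i/m}$, the entries of $\Theta$ are
\[
\Theta(p,p')=\frac1m\sum_{\tau\in\mathbb Z_m}\prod_{l}v_l(p_l)v_l(p'_l)\,\omega^{\tau(h_l(p_l')-h_l(p_l))}.
\]
In a product of two entries, the signs have mean zero unless the four indices of each mode pair up. In that case at most two values of each $h_l$ occur. Thus the second moments of $\Theta$ are those of fully independent maps. The hypothesis says that a second moment vanishes, so we may assume full independence.

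Take a nonempty set $L\subseteq[q]$ and indices $i_l\ne i_l'$ for $l\in L$. Let $E_l=\mathbf e_{i_l}\mathbf e_{i'_l}^\top$ for $l\in L$, let $E_l=I$ otherwise, and let $E$ be their Kronecker product. Then
\[
\E\Big[\Theta\prod_{l\in L}v_l(i_l)v_l(i_l')\,\omega^{h_l(i_l)-h_l(i_l')}\Big]=\frac{E+E^\top}{m}.
\]
Indeed, a term survives only if $p_l=p_l'$ outside $L$ and, for each $l\in L$, either $(p_l,p_l',\tau)=(i_l,i_l',1)$ or $(p_l,p_l',\tau)=(i_l',i_l,-1)$. Since $1\ne-1$ in $\mathbb Z_m$, the same alternative holds for all $l\in L$.

It follows that $Y$ is orthogonal to $Q^\top EQ$. This also holds for empty $L$, because $\E\Theta=I$. For fixed $l$, the span of all matrices $Q_l^\top E_lQ_l$ contains $I$ and the off-diagonal matrix units. By differentiation in $Q_l$, it contains the commutator of $\mathbf e_j\mathbf e_i^\top-\mathbf e_i\mathbf e_j^\top$ and $\mathbf e_i\mathbf e_j^\top$, which is $\mathbf e_j\mathbf e_j^\top-\mathbf e_i\mathbf e_i^\top$. So this span is $\RR^{n_l\times n_l}$. The choices in different modes are independent, and therefore $Y=0$.
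\end{proof}

\section{Convergence of proximal TT-ALS with TensorSketch}\label{sec:conv}
Let $G_{<k}\in\RR^{n_1\cdots n_{k-1}\times r_{k-1}}$ and $G_{>k}\in\RR^{r_k\times n_{k+1}\cdots n_d}$ be the products of the cores before and after $\G_k$, and let $H_k=G_{>k}^\top\otimes G_{<k}$. The represented tensor satisfies $\X_{(k)}=\G_{k(2)}H_k^\top$. TT-TS replaces $\G_{k(2)}$ by the minimizer $G$ of
\[
\|SH_kG^\top-S\A_{(k)}^\top\|^2+\sigma\|G-\G_{k(2)}\|^2,
\]
which is
\begin{equation}\label{eq:update}
G=\big(\A_{(k)}\Theta H_k+\sigma\G_{k(2)}\big)\big(H_k^\top\Theta H_k+\sigma I\big)^{-1}.
\end{equation}
The method is given in Algorithm \ref{alg}. Every QR factorization is thin and returns orthonormal columns. If the input is rank deficient, any deterministic rule may complete them.

\begin{algorithm}[ht]
\caption{TT-TS with independent sketches}\label{alg}
\begin{algorithmic}
\REQUIRE $\A$, admissible ranks $\mathbf r$, initial cores, sketch size $m$, parameters $\sigma_t>0$
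\FOR{$t=1,2,\dots$}
\STATE Make $\G_d,\dots,\G_2$ right-orthonormal by QR; call the represented tensor $\X^{(t)}$
\FOR{$k=1,\dots,d$}
\STATE Draw a new independent TensorSketch $S$ on the modes other than $k$
\STATE Update $\G_k$ by (\ref{eq:update}) with $\sigma=\sigma_t$
\STATE If $k<d$, make $\G_k$ left-orthonormal by QR and absorb the other factor into $\G_{k+1}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Consider one sweep with parameter $\sigma$, and put $\gamma=1/(1+\sigma)$. Let $\X_0$ be the tensor at its start and $\X_k$ the tensor after step $k$. In step $k$ the matrix $H_k$ has orthonormal columns. Define operators on tensors by $(P_k\Y)_{(k)}=\Y_{(k)}H_kH_k^\top$ and $(\Theta_k\Y)_{(k)}=\Y_{(k)}\Theta$, with the sketch of step $k$. The projector $P_k$ fixes $\X_{k-1}$ and $\X_k$. If $\X_{k-1}\in\M_{\mathbf r}$, then $P_k=P_k^{\X_{k-1}}$. Put
\[
\R_k=\A-\X_{k-1},\qquad\D_k=P_k\R_k,\qquad\Ec_k=P_k(\Theta_k-I)\R_k,\qquad
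\delta^2=\sum_{k=1}^d\|\D_k\|^2 .
\]
Thus $\D_k$ is the correction that exact ALS would make, and $\Ec_k$ has mean zero given the earlier steps. We write $\E_0$ for the expectation given everything before the sweep. In sweep $t$ we use the names $\gamma_t$, $\delta_t$ and $f_t=f(\X^{(t)})$.

\begin{lemma}\label{lem:step}
If $\sigma\ge1$, then for all $k$,
\begin{equation}\label{eq:step}
\|\X_k-\X_0\|\le C\gamma\|\R_1\|,\qquad
\X_k-\X_{k-1}=\gamma(\D_k+\Ec_k)+O(\gamma^2\|\R_1\|).
\end{equation}
Let $\kappa=(2+3^{d-1})\max_kr_{k-1}r_k/m$. If $\sigma\ge4+3\kappa$, then
\begin{equation}\label{eq:descent}
\E_0f(\X_d)\le f(\X_0)-\frac{\E_0\delta^2}{2\sigma}+\frac{d\kappa\|\A\|^2}{\sigma^2}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $k$ and write $H=H_k$, $R=(\R_k)_{(k)}$, $D=RH$, $\hat D=R\Theta H$ and $B=H^\top\Theta H$. By (\ref{eq:update}), the change $\Delta$ of $\G_{k(2)}$ satisfies $\Delta(B+\sigma I)=\hat D$. Hence
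\[
\|\Delta\|\le\|\hat D\|/\sigma\le N\|R\|/\sigma,\qquad\Delta=\gamma\hat D-\gamma\Delta(B-I).
\]
Multiplication by $H^\top$ is an isometry, so (\ref{eq:step}) follows by induction on $k$. Also
\[
f(\X_k)-f(\X_{k-1})=-\ip D\Delta+\tfrac12\|\Delta\|^2
\le-\gamma\ip D{\hat D}+\tfrac12\gamma^2\|D(B-I)\|^2+\|\Delta\|^2 .
\]
Condition on the earlier steps. By (\ref{eq:moments}), $\E\hat D=D$, $\E\|D(B-I)\|^2\le\kappa\|D\|^2$ and $\E\|\hat D\|^2\le\|D\|^2+\kappa\|R\|^2$. Since $\R_k=\D_k+(I-P_k)\A$, we have $\|R\|^2\le\|D\|^2+\|\A\|^2$. Using $\sigma^{-1}-\sigma^{-2}\le\gamma\le\sigma^{-1}$, the expected change of $f$ is at most
\[
-\frac1\sigma\Big(1-\frac{4+3\kappa}{2\sigma}\Big)\|D\|^2+\frac{\kappa\|\A\|^2}{\sigma^2}.
\]
Summing over $k$ proves (\ref{eq:descent}).
\end{proof}

Summing (\ref{eq:descent}) over the sweeps gives an explicit bound.

\begin{corollary}\label{cor:explicit}
For any $\A$, any $m\ge1$ and constant $\sigma_t=\sigma\ge4+3\kappa$,
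\[
\frac1T\sum_{t=1}^T\E\delta_t^2\le\frac{2\sigma f_1}{T}
+\frac{2d(2+3^{d-1})\max_kr_{k-1}r_k}{m\sigma}\|\A\|^2 .
\]
\end{corollary}

The projectors $P_k$ can change by a large amount while the tensor hardly moves. The next two lemmas extract information from $\delta$ in spite of this.

\begin{lemma}\label{lem:grad}
Let $F(\G_1,\dots,\G_d)=f([\![\G_1,\dots,\G_d]\!])$. If $\sigma\ge1$ and $\|\X_0\|\le b$, then the cores at the end of the sweep have norm at most $C$ and satisfy $\|\nabla F\|\le C(\delta+\gamma)$. Here $C$ also depends on $b$.
\end{lemma}
\begin{proof}
The first $d-1$ cores are left-orthonormal and the last has norm $\|\X_d\|$. Replace the $k$th core by any core of norm one, and call the resulting tensor $\Y$. We must bound $\ip{\A-\X_d}{\Y}$.

The matrix $G_{<k}$ has not changed since step $k$. If $k<d$, then $\Y\unf k=KG_{<k+1}^\top\X_d\unf k$, where $K$ is the product of $G_{<k}$ with the new core, so $\|K\|=1$. Define $\Y'$ by the same formula with $\X_k$ in place of $\X_d$. The rows of $\X_k\unf k$ lie in the row space of the matrix $G_{>k}$ used in step $k$. Therefore $P_k\Y'=\Y'$, $\|\Y'\|\le C$ and $\|\Y-\Y'\|\le C\gamma$. If $k=d$, these properties hold for $\Y'=\Y$. In both cases
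\[
\ip{\A-\X_d}{\Y}=\ip{\R_k}{\Y'}+O(\gamma)=\ip{\D_k}{\Y'}+O(\gamma).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:near}
Let $\Y$ have TT-rank at most $\mathbf r$, and let $\epsilon=\max_{0\le k\le d}\|\Y-\X_k\|$. Let $s(\Y)$ be the least positive singular value of the unfoldings of $\Y$, with $s(0)=\infty$. Then
\[
\|P^\Y(\A-\Y)\|\le\delta+\sqrt d\,\epsilon\Big(1+\frac{2\|\A-\Y\|}{s(\Y)}\Big).
\]
\end{lemma}
\begin{proof}
In step $k$, the projector $I-G_{<k}G_{<k}^\top$ annihilates $\X_{k-1}\unf{k-1}$. So its norm on $U_{k-1}(\Y)$ is at most $\epsilon/s(\Y)$. The same holds for $I-G_{>k}^\top G_{>k}$ on $V_k(\Y)$. Hence $\|(I-P_k)P_k^\Y\|_2\le2\epsilon/s(\Y)$, and
\[
\|P_k^\Y(\A-\Y)\|\le\|\D_k\|+\epsilon+2\epsilon\|\A-\Y\|/s(\Y).
\]
Now apply (\ref{eq:tangent}).
\end{proof}

For the rest of this section, let
\begin{equation}\label{eq:schedule}
\sigma_t=\sigma_1t^a,\qquad\sigma_1>0,\qquad2/3<a<1 .
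\end{equation}

\begin{lemma}\label{lem:path}
We have $\sum_t\E\delta_t^2/\sigma_t<\infty$. Almost surely, $f_t$ has a finite limit $f_\infty$, and there is a random $C$ such that for all large $t$ and all $u>t$,
\begin{equation}\label{eq:path}
f_u\le f_t+\sum_{i=t}^{u-1}\gamma_i\big(C\gamma_i-\tfrac12\delta_i^2\big)+C\gamma_t\log t .
\end{equation}
\end{lemma}
\begin{proof}
Each $f_t$ takes finitely many values. For large $t$, (\ref{eq:descent}) shows that $f_t+d\kappa\|\A\|^2\sum_{i\ge t}\sigma_i^{-2}$ is a nonnegative supermartingale whose mean decreases by at least $\E\delta_t^2/(2\sigma_t)$. This gives the first two claims. In particular, the iterates are almost surely bounded. By (\ref{eq:step}), each step satisfies
\begin{equation}\label{eq:fstep}
f(\X_k)-f(\X_{k-1})=-\gamma\|\D_k\|^2-\gamma\ip{\D_k}{\Ec_k}+O(\gamma^2\|\R_1\|^2).
\end{equation}

Fix positive integers $b$ and $t$, and put $\mu=1/(N^2b^2\gamma_t)$. For each step from sweep $t$ on, let $\zeta=-\gamma\ip{\D_k}{\Ec_k}\one\{\|\R_k\|\le b\}$. Given the earlier steps, $\zeta$ has mean zero and $|\zeta|\le Nb\gamma\|\D_k\|$. Since $\gamma\le\gamma_t$, Hoeffding's lemma bounds the conditional mean of $e^{\mu\zeta}$ by $e^{\mu\gamma\|\D_k\|^2/2}$. So
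\[
\exp\Big(\mu\sum\big(\zeta-\tfrac12\gamma\|\D_k\|^2\big)\Big),
\]
with the sum running from sweep $t$ to the current step, is a nonnegative supermartingale that starts at one. It ever exceeds $t^2$ with probability at most $t^{-2}$. By the Borel--Cantelli lemma, almost surely, for every $b$ and all large $t$ these sums are at most $2N^2b^2\gamma_t\log t$. Choose $b$ above all residual norms of the run and sum (\ref{eq:fstep}).
\end{proof}

\begin{theorem}[Convergence for every tensor]\label{thm:conv}
Let $\A$, the initial cores and $m\ge1$ be arbitrary, and assume (\ref{eq:schedule}). Then almost surely $\X^{(t)}$ converges to a critical point $\X^{(\infty)}$.
\end{theorem}
\begin{proof}
Fix a run on which Lemma \ref{lem:path} holds. Constants may depend on the run, and $t$ is large. Put
\[
e_t^2=\delta_t^2+\gamma_t,\qquad\Lambda_t=\sum_{i\ge t}\gamma_ie_i^2,\qquad\theta_0=\frac{a}{4a-2}\in(\tfrac12,1).
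\]
Let $u\to\infty$ in (\ref{eq:path}) and use $f_t-f_{t+1}=O(\gamma_t)$. Since $t^{1-2a}\le C\gamma_t^{1/(2\theta_0)}$, we get
\begin{equation}\label{eq:tail}
\Lambda_t\le2|f_{t+1}-f_\infty|+Ct^{1-2a}\le2|f_{t+1}-f_\infty|+Ce_t^{1/\theta_0}.
\end{equation}

The function $F$ is a polynomial. By the \L ojasiewicz inequality \cite{Lo65} and a finite covering, on any compact set there are $C$ and $\theta\in[\theta_0,1)$ such that $|F-f_\infty|^\theta\le C\|\nabla F\|$ wherever $F$ is close enough to $f_\infty$. Lemma \ref{lem:grad} then gives $|f_{t+1}-f_\infty|^\theta\le Ce_t$. As $e_t$ is bounded, (\ref{eq:tail}) yields $\Lambda_t^\theta\le Ce_t$. By concavity,
\[
\gamma_te_t=\frac{\Lambda_t-\Lambda_{t+1}}{e_t}\le C\,\frac{\Lambda_t-\Lambda_{t+1}}{\Lambda_t^\theta}
\le\frac{C}{1-\theta}\big(\Lambda_t^{1-\theta}-\Lambda_{t+1}^{1-\theta}\big).
\]
Hence $\sum_t\gamma_t\delta_t<\infty$.

Now sum (\ref{eq:step}) over all steps. The terms $\gamma\D_k$ and the remainders are absolutely summable. The terms $\gamma\Ec_k$ are martingale differences whose conditional variances have an almost surely finite sum, so their series converges almost surely. Thus $\X^{(t)}$ converges. Since $\sum_t\gamma_t=\infty$, we have $\delta_t\to0$ along a subsequence. Lemma \ref{lem:near} with $\Y=\X^{(\infty)}$ shows that the limit is critical.
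\end{proof}

\section{Escape from rank-deficient points and saddle points}\label{sec:escape}
We first specify the generic tensors. The normal bundle
\[
\NB_\rho=\{(\X,\R):\X\in\M_\rho,\ P^\X\R=0\}
\]
is empty or a semialgebraic manifold of dimension $N$. The critical points in $\M_\rho$ correspond to its pairs with $\X+\R=\A$. For $(\X,\R)\in\NB_{\mathbf r}$, let $J$ be the Hessian at $\X$ of $\frac12\|\cdot-\X-\R\|^2$ on $\M_{\mathbf r}$, and put
\[
\Pi=\sum_{k=1}^dP_k^\X,\qquad\Gamma(\W)=\sum_{k=1}^d\E\ip{P_k^\X\W}{\Theta_k\R}^2\quad(\W\in T_\X).
\]
The form $\Gamma$ is the variance of the noise in direction $\W$. The operator $\Pi$ is positive definite on $T_\X$, so $J\Pi$ is similar to $\Pi^{1/2}J\Pi^{1/2}$. It has a negative eigenvalue whenever $J$ does.

\begin{definition}\label{def:generic}
The tensor $\A$ is \emph{generic} if the following hold, where $\R=\A-\X$.
\begin{itemize}
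\item[(G1)] If $(\X,\R)$ lies in the closure of $\NB_\rho$ for some $\rho\le\mathbf r$, then it lies in $\NB_\rho$.
\item[(G2)] The set $\Crit$ is finite. At each $\X\in\Crit\cap\M_\rho$, the Hessian of $f$ on $\M_\rho$ is nonsingular.
\item[(G3)] Let $\X\in\Crit\cap\M_\rho$ with $\rho\ne\mathbf r$, and let $j$ be the largest index with $\rho_j<r_j$. There is a unit vector $\mathbf b\in\RR^{n_{j+1}}\otimes V_{j+1}(\X)$, orthogonal to $V_j(\X)$, such that $\mathbf z^\top\R\unf j\mathbf b\ne0$ for every Kronecker product $\mathbf z$ of sign vectors of lengths $n_1,\dots,n_j$.
\item[(G4)] If $m\ge3$, then $\Gamma\not\equiv0$ at each $\X\in\Crit\cap\M_{\mathbf r}$ with $\R\neq0$, and at each saddle point there are $\lambda>0$ and $\W\in T_\X$ with $J\Pi\W=-\lambda\W$ and $\Gamma(\W)>0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:generic}
The tensors that are not generic lie in a semialgebraic set of dimension less than $N$. In particular, they have Lebesgue measure zero.
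\end{lemma}
\begin{proof}
We use standard facts on semialgebraic sets \cite[Sections 2.8 and 9.6]{BCR98}. The map $(\X,\R)\mapsto\X+\R$ does not increase dimension. The set $\overline{\NB_\rho}\setminus\NB_\rho$ has dimension less than $N$, which settles (G1). By Sard's theorem, so does the set of critical values of this map on $\NB_\rho$. At a regular value all critical points of $f$ on $\M_\rho$ are nondegenerate \cite[Section 6]{M63}. They form a discrete semialgebraic set, which is finite. This settles (G2).

The pairs that violate (G3), or one of the two parts of (G4), form semialgebraic sets. It suffices to show that each has empty interior in its normal bundle.

For (G3), take any $(\X,\R)\in\NB_\rho$. The space $\RR^{n_{j+1}}\otimes V_{j+1}(\X)$ has dimension $n_{j+1}r_{j+1}\ge r_j>\rho_j$, so it contains a unit vector $\mathbf b\perp V_j(\X)$. There is also a nonzero $\mathbf u\perp U_j(\X)$. The tensor with $j$th unfolding $\mathbf u\mathbf b^\top$ is normal to $\M_\rho$ at $\X$. After adding an arbitrarily small multiple of it to $\R$, we have $\mathbf y=\R\unf j\mathbf b\ne0$.

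Now apply invertible matrices $Q_1,\dots,Q_j$ to the first $j$ modes of $\R$, and their inverse transposes to those of $\X$. The pair stays in $\NB_\rho$, the spaces $V_j$ and $V_{j+1}$ are unchanged, and $\mathbf y$ becomes $Q\mathbf y$, where $Q$ is the Kronecker product. For each of the finitely many $\mathbf z$, the number $\mathbf z^\top Q\mathbf y$ is a nonzero polynomial in $Q_1,\dots,Q_j$. So all these numbers are nonzero for some matrices arbitrarily close to the identity.

For (G4), suppose that $(\X,\R)$ is an interior point of one of the two violating sets. In the first case, choose $\W$ in the range $\RR^{n_1}\otimes V_1(\X)$ of $P_1^\X$ with $\W_{(1)}^\top\R_{(1)}\ne0$. In the second case, choose $\W\ne0$ with $J\Pi\W=-\lambda\W$ and $\lambda>0$. Rotate the modes of $\X$, $\R$ and $\W$ by orthogonal matrices close to the identity. The operators $P_k^\X$ and $J$ transform accordingly, and the pair stays in the violating set. So $\Gamma$ vanishes on the rotated $\W$.

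Lemma \ref{lem:span} now shows that $Y_k=(P_k^\X\W)_{(k)}^\top\R_{(k)}$ has zero symmetric part. Moreover $Y_k^2=0$, because $P_k^\X\R=0$ gives $\R_{(k)}(P_k^\X\W)_{(k)}^\top=0$. Hence $\|Y_k\|^2=-\operatorname{tr}Y_k^2=0$ for all $k$. In the first case this contradicts the choice of $\W$.

In the second case, write $\X=[\![\G_1,\dots,\G_d]\!]$ and $P_k^\X\W=[\![\G_1,\dots,\G'_k,\dots,\G_d]\!]$. Since $\X$ has full rank and $Y_k=0$, the mode-2 fibers of $\G_k'$ are orthogonal to all mode-$k$ fibers of $\R$. The curve $\X(\tau)=[\![\G_1+\tau\G_1',\dots,\G_d+\tau\G_d']\!]$ has velocity $\Pi\W$ at zero. Each term of $\X''(0)$ contains some $\G_k'$ and is therefore orthogonal to $\R$. Thus
\[
0>-\lambda\ip{\Pi\W}{\W}=\ip{\Pi\W}{J\Pi\W}=\|\Pi\W\|^2-\ip{\R}{\X''(0)}\ge0,
\]
a contradiction.
\end{proof}

In the rest of this section $\A$ is generic. The important feature of the next lemma is that its first estimate does not contain $\delta$.

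\begin{lemma}\label{lem:layer}
Consider a sequence of sweeps, with arbitrary cores and outcomes of the sketches, along which $\gamma\to0$, $\delta\to0$ and $\X_0\to\X^*\in\M_\rho$. Then $\X^*\in\Crit$, and along the sequence
\[
\dist(\X_0,\M_\rho)=O(\gamma),\qquad\|\X_0-\X^*\|=O(\delta+\gamma).
\]
Furthermore, every sweep with $\sigma\ge1$ satisfies
\begin{equation}\label{eq:eb}
\dist(\X_0,\Crit)\le C(\delta+\gamma).
\end{equation}
\end{lemma}
\begin{proof}
It suffices to show that every subsequence has a further subsequence on which the first two estimates hold. So assume that each ratio $s_i(\X_0\unf k)/\gamma$ is bounded or tends to infinity. Let $\rho'_k$ count the ratios of the second kind in the $k$th unfolding. By (\ref{eq:ttsvd}) there are tensors $\Y$ of TT-rank at most $\rho'$ with $\|\Y-\X_0\|=O(\gamma)$. By Weyl's inequality, eventually $\Y\in\M_{\rho'}$, and $s(\Y)/\gamma\to\infty$.

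Lemma \ref{lem:near} applies with $\epsilon=O(\gamma)$ and gives $P^\Y(\A-\Y)\to0$. So the points $(\Y,(I-P^\Y)(\A-\Y))$ of $\NB_{\rho'}$ tend to $(\X^*,\A-\X^*)$. By (G1), $\rho'=\rho$ and $\X^*\in\Crit$. This proves the first estimate. Now $s(\Y)$ is bounded below, so Lemma \ref{lem:near} gives $\|P^\Y(\A-\Y)\|=O(\delta+\gamma)$. This is the norm of the gradient of $f$ on $\M_\rho$, and the second estimate follows from (G2).

If (\ref{eq:eb}) failed, there would be sweeps with $\dist(\X_0,\Crit)/(\delta+\gamma)\to\infty$. Since $0\in\Crit$ and $\delta\ge\|P_1\A-\X_0\|\ge\|\X_0\|-\|\A\|$, the tensors $\X_0$ would be bounded. Then $\delta+\gamma\to0$, and a convergent subsequence contradicts the second estimate.
\end{proof}

We now attach to each critical point a function that increases in the mean while the iterate is close to that point. In the next two lemmas, $\eta>0$ is small enough, and in particular distinct critical points are more than $6\eta$ apart. After $\eta$ is fixed, $\sigma$ is large enough. Both thresholds depend only on $\A$, $\mathbf r$ and $m$. For the critical point $\X^*$ under study, we write $x=\|\X_0-\X^*\|$.

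\begin{lemma}[Rank-deficient points]\label{lem:rank}
Let $\X^*\in\Crit\setminus\M_{\mathbf r}$. There are functions $\Psi_\gamma$ with values in $[0,C]$, nonincreasing in $\gamma$, such that every sweep satisfies
\[
\E_0\Psi_\gamma(\X_d)-\Psi_\gamma(\X_0)\ge c\,\one\{x<\eta\}-C\,\E_0\delta^2 .
\]
\end{lemma}
\begin{proof}
Take $\rho$, $j$ and $\mathbf b$ from (G3), and put $\R=\A-\X^*$ and $\mathbf y=\R\unf j\mathbf b$. Write $\mathbf u\circ\mathbf b$ for the tensor with $j$th unfolding $\mathbf u\mathbf b^\top$. We claim that
\begin{equation}\label{eq:excite}
\nu:=\min_{\|\mathbf u\|=1}\E\ip{\mathbf u\circ\mathbf b}{\Theta_{j+1}\R}^2>0 .
\end{equation}
Otherwise the inner product vanishes almost surely for some unit $\mathbf u$. Condition on the signs of the first $j$ modes, with Kronecker product $\mathbf z$. By (\ref{eq:signs}),
\[
(1-1/m)\,\mathbf u^\top\mathbf y+(\mathbf u^\top\mathbf z)(\mathbf z^\top\mathbf y)/m=0 .
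\]
Taking the mean gives $\mathbf u^\top\mathbf y=0$. Then (G3) gives $\mathbf u^\top\mathbf z=0$ almost surely, which contradicts $\E(\mathbf u^\top\mathbf z)^2=1$.

Split $\X\unf j$ into blocks $X_{11},X_{12},X_{21},X_{22}$ according to $U_j(\X^*)$, $V_j(\X^*)$ and their orthogonal complements. The Schur complement
\[
Z(\X)=X_{22}-X_{21}X_{11}^{-1}X_{12}
\]
is smooth near $\X^*$ and vanishes on $\M_\rho$ there. If $\X^*=0$, it is just $\X\unf j$. Its derivative $Z'(\X^*)$ extracts the block $22$.

By Lemma \ref{lem:layer}, there are $c_0>0$ and $K$ such that $x,\delta,\gamma<c_0$ implies $\|Z(\X_0)\|\le K\gamma$. Indeed, a sequence of counterexamples with $c_0=1/n$ and $K=n$ would contradict its first estimate. Take $\eta<c_0$. By (\ref{eq:step}) there is $K'$ such that $x<\eta$ and $\|Z(\X_0)\|\le K\gamma$ imply $\|Z(\X_k)\|\le K'\gamma$ for all $k$. Define
\[
\Psi_\gamma(\X)=\min\{\|Z(\X)\|/\gamma,K'\}^2\quad\text{if }\|\X-\X^*\|\le2\eta,
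\]
and $\Psi_\gamma(\X)=0$ otherwise. There are three cases.

If $x>2\eta$, then $\Psi_\gamma(\X_0)=0$ and the claim is clear.

Suppose that $\eta\le x\le2\eta$, or that $x<\eta$ and $\|Z(\X_0)\|>K\gamma$. Then $\delta\ge c$ for every outcome of the sketches, by (\ref{eq:eb}) or by the choice of $K$. As $\Psi_\gamma$ is bounded, the claim holds for large $C$.

Finally, let $x<\eta$ and $\|Z(\X_0)\|\le K\gamma$. Then $\Psi_\gamma=\|Z\|^2/\gamma^2$ throughout the sweep. With $B_k=Z'(\X_{k-1})(\D_k+\Ec_k)$, (\ref{eq:step}) gives
\[
\Psi_\gamma(\X_k)-\Psi_\gamma(\X_{k-1})=2\ip{Z(\X_{k-1})/\gamma}{B_k}+\|B_k\|^2+O(\gamma).
\]
Given the earlier steps, the first term has mean at least $-C\|\D_k\|$. Consider step $j+1$. The range of $G_{<j+1}$ has dimension $r_j>\rho_j$, so it contains a unit vector $\mathbf u\perp U_j(\X^*)$. This vector is determined before the sketch is drawn. The row space of $G_{>j+1}$ is within $O(\eta)$ of $V_{j+1}(\X^*)$, since the latter has full dimension $r_{j+1}$. Hence $P_{j+1}(\mathbf u\circ\mathbf b)=\mathbf u\circ\mathbf b+O(\eta)$. As $\mathbf u\mathbf b^\top$ lies in the block $22$,
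\[
\|B_{j+1}\|\ge|\ip{\mathbf u\circ\mathbf b}{P_{j+1}\Theta_{j+1}\R_{j+1}}|-O(\eta)
\ge|\ip{\mathbf u\circ\mathbf b}{\Theta_{j+1}\R}|-O(\eta),
\]
with constants independent of $\eta$. For small $\eta$, (\ref{eq:excite}) gives $\E_0\|B_{j+1}\|^2\ge\nu/2$. The mean increment over the sweep is thus at least $\nu/2-C\E_0\delta-C\gamma\ge\nu/4-C'\E_0\delta^2$.
\end{proof}

\begin{lemma}[Points of full rank]\label{lem:saddle}
Let $m\ge3$ and $\X^*\in\Crit\cap\M_{\mathbf r}$ with $\X^*\ne\A$. There are functions $\Phi_\gamma$ with values in $[0,C\log(1/\gamma)]$, nonincreasing in $\gamma$ and zero outside the $3\eta$-ball around $\X^*$, whose increment $\Delta\Phi=\Phi_\gamma(\X_d)-\Phi_\gamma(\X_0)$ satisfies:
\begin{itemize}
\item[(i)] $|\Delta\Phi|\le C\sqrt\gamma$ if $x\le3\eta$, and $\Delta\Phi\ge0$ otherwise;
\item[(ii)] $\E_0\Delta\Phi\ge c\gamma-C\sqrt\gamma\,x$ if $x<\eta$;
\item[(iii)] $\E_0\Delta\Phi\ge c\gamma-C\sqrt\gamma\,x^2$ if $x<\eta$ and $\X^*$ is a saddle point.
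\end{itemize}
\end{lemma}
\begin{proof}
By (G4), choose a unit $\W\in T_{\X^*}$ with $\nu=\Gamma(\W)>0$. At a saddle point choose it with $J\Pi\W=-\lambda\W$ and put $\beta=2\nu/\lambda$. Otherwise put $\beta=1$. Let
\[
y(\X)=\ip{\W}{\X-\X^*},\qquad\phi(u)=\log(1+u^2),\qquad
\Phi_\gamma(\X)=\chi(\X)\,\phi\big(y(\X)/\sqrt{\beta\gamma}\big).
\]
Here $\chi$ is a Lipschitz function with values in $[0,1]$ that equals one on the $2\eta$-ball and zero outside the $3\eta$-ball. The first three derivatives of $\phi$ are bounded, and the sweep moves the tensor by $O(\gamma)$ if $x\le3\eta$. This proves (i).

Let $x<\eta$. All tensors of the sweep have full rank, so $P_k=P_k^{\X_0}+O(\gamma)$. By (\ref{eq:step}),
\[
\Delta y:=y(\X_d)-y(\X_0)=\gamma\sum_k\ip{P_k^{\X_0}\W}{\Theta_k(\A-\X_0)}+O(\gamma^2).
\]
The ranges of the $P_k^{\X_0}$ are tangent to $\M_{\mathbf r}$. So $\sum_kP_k^{\X_0}(\A-\X_0)$ equals $-\sum_kP_k^{\X_0}$ applied to the Riemannian gradient of $f$, which vanishes at $\X^*$ and has derivative $J$ there. Using also the independence of the sketches, we obtain
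\[
\E_0\Delta y=-\gamma\ip{J\Pi\W}{\X_0-\X^*}+O(\gamma x^2+\gamma^2),\qquad
\E_0(\Delta y)^2=\gamma^2\nu',
\]
where $\nu'=\nu+O(x+\gamma)\in[\nu/2,2\nu]$. With $u=y(\X_0)/\sqrt{\beta\gamma}$, Taylor's formula gives
\[
\E_0\Delta\Phi=\frac{\phi'(u)}{\sqrt{\beta\gamma}}\,\E_0\Delta y+\frac{\gamma\nu'}{2\beta}\phi''(u)+O(\gamma^{3/2}).
\]
Since $\phi''(u)\ge2-C|u|$ and $|u|\le Cx/\sqrt\gamma$, (ii) follows. At a saddle point, put $p=\nu'/\beta\in[\lambda/4,\lambda]$. Up to $O(\sqrt\gamma\,x^2+\gamma^{3/2})$, the right side equals
\[
\gamma\,\frac{2\lambda u^2(1+u^2)+p(1-u^2)}{(1+u^2)^2}
\ge\gamma p\,\frac{1+u^2+2u^4}{(1+u^2)^2}\ge\frac{\gamma\lambda}8 .
\]
This proves (iii).
\end{proof}

\section{Accuracy of proximal TT-ALS for generic tensors}\label{sec:acc}
We now sum the inequalities of Section \ref{sec:escape} over the sweeps, first for growing $\sigma_t$ and then for constant $\sigma_t$.

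\begin{theorem}[Convergence to a local minimizer]\label{thm:min}
Let $\A$ be generic, let the initial cores be arbitrary, and assume (\ref{eq:schedule}).
\begin{itemize}
\item[(a)] For every $m\ge1$, almost surely $\X^{(\infty)}$ has TT-rank exactly $\mathbf r$.
\item[(b)] For every $m\ge3$, almost surely $\X^{(\infty)}\in\Loc$ and $\|\X^{(t)}-\X^{(\infty)}\|^2=O(t^{-a}\log t)$, with a constant that may depend on the run.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:conv}, the limit exists and lies in the finite set $\Crit$. Let $t_0$ be so large that the lemmas of Section \ref{sec:escape} apply from sweep $t_0$ on.

(a) Fix $\X^*\in\Crit\setminus\M_{\mathbf r}$. Since $\Psi_{\gamma_t}\le\Psi_{\gamma_{t+1}}$, Lemmas \ref{lem:rank} and \ref{lem:path} give
\[
c\sum_{t=t_0}^T\Pr\big[\|\X^{(t)}-\X^*\|<\eta\big]\le C+C\sigma_T\sum_{t}\frac{\E\delta_t^2}{\sigma_t}=o(T).
\]
If $\X^{(t)}\to\X^*$ with positive probability, the left side would grow linearly in $T$.

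(b) Put $x_t=\|\X^{(t)}-\X^{(\infty)}\|$. Constants in pathwise estimates may depend on the run. By (a), the iterates eventually lie on the smooth manifold $\M_{\mathbf r}$, on which their limit is critical. So (\ref{eq:eb}) gives $x_t\le Ce_t$ and
\[
|f_{t+1}-f_\infty|\le C(x_t+\gamma_t)^2\le Ce_t^2 .
\]
Then (\ref{eq:tail}) yields $\Lambda_t^{\theta_0}\le Ce_t$, that is, $\Lambda_t-\Lambda_{t+1}\ge c\gamma_t\Lambda_t^{2\theta_0}$. By convexity, $\Lambda_{t+1}^{1-2\theta_0}-\Lambda_t^{1-2\theta_0}\ge c\gamma_t$. Since $2\theta_0-1=(1-a)/(2a-1)$, summation gives $\Lambda_t=O(t^{1-2a})$. Consequently
\begin{equation}\label{eq:blocks}
\sum_{i=t}^{2t}x_i^2=O(t^{1-a}),\qquad\sum_t\sqrt{\gamma_t}\,x_t^2<\infty .
\end{equation}
The second statement follows from the first by summing over dyadic blocks, because $a>2/3$.

Fix a saddle point $\X^*$. It differs from $\A$, so Lemma \ref{lem:saddle} applies. Let $\Delta\Phi_t$ be the increment in sweep $t$, and let
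\[
M_T=\sum_{t=t_0}^T\one\{\|\X^{(t)}-\X^*\|<\eta\}\,(\Delta\Phi_t-\E_0\Delta\Phi_t),
\]
where $\E_0$ refers to the start of sweep $t$. This is a martingale, and $\E M_T^2=O(T^{1-a})$ by part (i) of that lemma. So $M_T/T^{1-a}\to0$ in probability. Since $\Phi_{\gamma_t}\le\Phi_{\gamma_{t+1}}$, we also have $\sum_{t=t_0}^T\Delta\Phi_t\le C\log T$. On the event $\X^{(\infty)}=\X^*$, part (iii) and (\ref{eq:blocks}) therefore give $\limsup_TM_T/T^{1-a}<0$. This event has probability zero. By (G2), almost surely $\X^{(\infty)}\in\Loc$.

It remains to prove the rate. For large $t$ we have $cx_t^2\le f_t-f_\infty\le Cx_t^2$. Call $t$ \emph{good} if $x_t^2\le K\gamma_t$. If $K$ is large, then by (\ref{eq:blocks}) every interval $[u/2,u]$ with $u$ large contains a good index. By (\ref{eq:eb}), we may also take $K$ so large that the summand in (\ref{eq:path}) is negative at every large index that is not good. Apply (\ref{eq:path}) from the last good index $t\le u$. This gives $f_u-f_\infty\le C\gamma_t\log t=O(u^{-a}\log u)$.
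\end{proof}

\begin{theorem}[Accuracy for a fixed proximal parameter]\label{thm:fixed}
Let $m\ge3$ and let $\A$ be generic with $\A\notin\M_{\mathbf r}$. There are $c,C,\sigma_0>0$, depending only on $\A$, $\mathbf r$ and $m$, with the following property. For all initial cores, all constant parameters $\sigma_t=\sigma\ge\sigma_0$ and all $T\ge\sigma^2(1+f_1)$,
\[
\frac{c}{\sqrt\sigma}\le\frac1T\sum_{t=1}^T\E\dist(\X^{(t)},\Loc)\le\frac{C}{\sqrt\sigma}.
\]
\end{theorem}
\begin{proof}
The set $\Loc$ is nonempty by Theorem \ref{thm:min}. Choose $t$ uniformly from $[T]$, independently of the run, and write $\X=\X^{(t)}$. By Corollary \ref{cor:explicit} and (\ref{eq:eb}),
\[
\E\delta_t^2\le C\gamma,\qquad\E\dist(\X,\Crit)^2\le C\gamma .
\]
For $\X^*\in\Crit$, let $\pi(\X^*)=\Pr[\|\X-\X^*\|<\eta]$. If $\X^*$ is rank deficient, averaging Lemma \ref{lem:rank} over the sweeps gives $\pi(\X^*)\le C/T+C\gamma\le C\gamma$.

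If $\X^*$ is a saddle point, parts (i) and (iii) of Lemma \ref{lem:saddle} show that every sweep satisfies
\[
\E_0\Delta\Phi\ge c\gamma\,\one\{x<\eta\}-C\sqrt\gamma\,\dist(\X_0,\Crit)^2 .
\]
Averaging gives $c\gamma\,\pi(\X^*)\le C\log(1/\gamma)/T+C\gamma^{3/2}$, so $\pi(\X^*)\le C\sqrt\gamma$. The upper bound follows, since $\Crit$ is finite and
\[
\dist(\X,\Loc)\le C\dist(\X,\Crit)+C\sum_{\X^*\in\Crit\setminus\Loc}\one\{\|\X-\X^*\|<\eta\}.
\]

For the lower bound, let $\Phi$ be the sum of the functions of Lemma \ref{lem:saddle} over all points of $\Loc$. Every sweep satisfies
\[
\E_0\Phi(\X_d)-\Phi(\X_0)\ge c\gamma-C\sqrt\gamma\,\dist(\X_0,\Loc).
\]
This follows from (i) and (ii) if $\dist(\X_0,\Loc)<\eta$, and from (i) alone otherwise. Averaging gives
\[
c\gamma-C\sqrt\gamma\,\E\dist(\X,\Loc)\le C\log(1/\gamma)/T\le C\gamma^2\log(1/\gamma),
\]
which proves the lower bound for large $\sigma$.
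\end{proof}

Theorem \ref{thm:min}(b) would be false without sketching, since every saddle point is then a fixed point of the iteration. The assumption on $\A$ cannot be dropped either.

\begin{example}
Let $d=2$, $n_1=n_2=2$ and $r_1=1$. Put $\mathbf p=(1,1)^\top/\sqrt2$, $\mathbf q=(1,-1)^\top/\sqrt2$ and $\A=2\mathbf p\mathbf p^\top+\mathbf q\mathbf q^\top$. Every $\Theta$ is symmetric with unit diagonal, so $\mathbf p^\top\Theta\mathbf q=0$. Hence all updates vanish at the saddle point $\mathbf q\mathbf q^\top$, for every $m$ and every choice of $\sigma_t$.
\end{example}

\section{Conclusion}\label{sec:concl}
With independent sketches and a proximal parameter that grows as in (\ref{eq:schedule}), TT-TS needs no lower bound on the sketch size in order to converge. For generic tensors, one row gives a limit of full rank, and three rows give a strict local minimizer. For a large fixed parameter, Theorem \ref{thm:fixed} shows how the proximal term controls the attainable accuracy, in line with the observations of \cite{CJYQ23}.

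These results do not give global optimality or a running time polynomial in $d$. The descent estimate needs $m\sigma$ of order at least $3^{d-1}r^2$, so a small sketch is paid for by more sweeps, and the constants in Section \ref{sec:acc} are not explicit. We have not proved that saddle points are avoided for $m\in\{1,2\}$. Nor do we cover the reuse of hash maps within a sweep, which makes the orthogonalized cores depend on the current sketch.

\end{document}
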